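\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Medians and deepest points for data in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In a Euclidean space, the medians of a distribution without atoms are the points of maximal spatial depth. Virta extended the spatial depth to arbitrary metric spaces and asked whether medians remain deepest there. We determine all complete, separable metric spaces without isolated points in which they do. These are the closed convex subsets of Hilbert spaces, the closed convex subsets of spheres equipped with the chordal distance, and the closed subsets of lines and circles. No assumption is made on smoothness, curvature, compactness or connectedness. Thus medians and deepest points agree for directions under the chordal distance and for compositions and densities under the Hellinger distance. They disagree for some distribution on every non-Euclidean complete Riemannian manifold, every non-Hilbertian separable Banach space and every multivariate Wasserstein space.
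\end{abstract}

\textbf{Keywords}: Fr\'echet median, Hellinger distance, Metric spatial depth, Object data, Rigidity

\section{Introduction}\label{sec:intro}

This work settles when two robust notions of the center of a distribution agree. Let $(\X,d)$ be a complete and separable metric space and let $X \sim P$ be a random element of it. A \textit{median} of $P$ is a minimizer of
\begin{align*}
x \mapsto \E\{ d(X,x) - d(X,o) \},
\end{align*}
where the arbitrary point $o \in \X$ serves only to make the expectation finite. A \textit{deepest point} of $P$ is a maximizer of the metric spatial depth of \cite{virta},
\begin{align}\label{eq:depth}
D(x;P) := 1 - \E\{ c_x(X_1,X_2) \}, \qquad c_x(z,w) := \frac{d^2(x,z) + d^2(x,w) - d^2(z,w)}{2\, d(x,z)\, d(x,w)}.
\end{align}
Here $X_1, X_2 \sim P$ are independent, and $c_x(z,w) := 0$ if $x \in \{z,w\}$. The number $c_x(z,w)$ is the cosine of the angle at $x$ in a planar triangle with the same side lengths as $x,z,w$.

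In a Hilbert space, \eqref{eq:depth} equals $1 - \| \E\{\sgn(X-x)\} \|^2$, where $\sgn(y) = y/\|y\|$ and $\sgn(0)=0$. This is a monotone function of the classical spatial depth \citep{chaudhuri, vardi}. If $P$ has no atoms, the vector $\E\{\sgn(X-x)\}$ is the negative gradient of the convex function that defines the median, so the two notions of center coincide. This fact ties the depth ranking to a standard location estimator, and it is the basis for computing deepest points. \citet[Section 6]{virta} asked whether medians maximize $D$ in general metric spaces. \citet[Section 7.3]{bachoc} record the question as open, and count it among the reasons for using a different depth on Wasserstein spaces.

Some links between depth and geometry are known. The bound $D \le 1$ is a form of the inequality of \cite{lang} and \cite{sturm}, which characterizes nonnegative curvature among geodesic spaces. \cite{bachoc} note that the bound is typically strict on positively curved manifolds. These facts concern the values of $D$ and do not locate its maximum. Closest in spirit to our work is a theorem of \cite{louvet} on a different problem: among complete Riemannian manifolds, two versions of the half-space depth always agree only on Euclidean spaces, spheres and hyperbolic spaces.

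We answer the question by listing all spaces without isolated points in which the medians of atomless distributions are deepest. One might expect the list to contain only flat spaces, and this is true among length spaces. There is, however, a second family. On a sphere of radius $r$ with the chordal distance, the function $g(x) = \E\{d(X,x)\}$ satisfies
\begin{align}\label{eq:sphere}
D(x;P) = 1 - \frac{g^2(x)}{4r^2} - \| \mathrm{grad}\, g(x) \|^2,
\end{align}
and a median minimizes both subtracted terms at once. Most of the paper is devoted to proving that, apart from one-dimensional examples, there is no third family.

Our contributions are the following.
\begin{itemize}
\item We classify the spaces in which medians are deepest, and show that in these spaces medians exist and are the only deepest points (Section \ref{subsec:classification}).
\item We recover Hilbert tangent spaces, gradients and a constant curvature from the statistical property alone, by studying distributions whose median is about to jump (Section \ref{subsec:necessity} and the Appendix).
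\item We decide the question for the standard spaces of object data analysis (Section \ref{sec:examples}).
\end{itemize}

\section{Medians and deepest points}\label{sec:main}

Throughout, $(\X,d)$ is a nonempty, complete and separable metric space without isolated points. The last condition says exactly that every ball carries an atomless distribution. Atoms have to be excluded from the question even in $\R$: for $P = 0.6\,\delta_0 + 0.4\,\delta_1$, the median has depth $0.84$ and the point $1/2$ has depth $0.96$.

\subsection{The classification}\label{subsec:classification}

By a \textit{sphere} we mean a sphere of any radius in a real Hilbert space of finite or infinite dimension, equipped with the distance of that space. A subset of a sphere is \textit{convex} if it contains the shorter great circle arc between any two of its points that are not antipodal. In particular, the whole sphere is convex.

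\begin{theorem}\label{theo:main}
The following are equivalent.
\begin{enumerate}
\item[(i)] Every atomless distribution on $\X$ has a median, and its medians are exactly its deepest points.
\item[(ii)] Whenever an atomless distribution with bounded support has a unique median, this median is a deepest point.
\item[(iii)] $\X$ is isometric to
\begin{enumerate}
\item[(a)] a closed convex subset of a Hilbert space, or
\item[(b)] a closed convex subset of a sphere, or
\item[(c)] a closed subset of a line or of a circle in the Euclidean plane.
\end{enumerate}
\end{enumerate}
\end{theorem}

Recall that $\X$ is a \textit{length space} if any $a,y \in \X$ have approximate midpoints: for every $\eta>0$, some point lies within $d(a,y)/2+\eta$ of both. All geodesic spaces are length spaces. Every length space in (iii) is of type (a), which gives the following.

\begin{corollary}\label{cor:length}
A length space satisfies (ii) if and only if it is isometric to a closed convex subset of a Hilbert space.
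\end{corollary}

\subsection{Sufficiency of the list}

For the spherical spaces, the implication from (iii) to (i) rests on the next identity.

\begin{lemma}\label{lem:sphere}
Let $P$ be an atomless distribution on a sphere of radius $r$. Then \eqref{eq:sphere} holds, where $\mathrm{grad}$ is the gradient along the sphere.
\end{lemma}

Hence the maximal depth on a sphere is $1 - (\min g)^2/(4r^2)$. It measures the dispersion of $P$, whereas in a Hilbert space it always equals one.

\subsection{Necessity of the list}\label{subsec:necessity}

To describe the proof that (ii) implies (iii), write $d_z := d(\cdot,z)$, and $g_R := \int d_z \, dR(z)$ for a finite measure $R$ with bounded support. For a Lipschitz function $f$, let
\begin{align*}
\partial_x f(z) := \frac{f(z)-f(x)}{d(x,z)}, \qquad \|f\|_x := \limsup_{p,z \to x} |\partial_p f(z)|,
\end{align*}
with $\partial_x f(x) := 0$. A \textit{reference measure} at $x$ is a finite, positive, atomless measure $R$ whose support is bounded and does not contain $x$. Put
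\begin{align*}
\alpha_x(R) := \sup_{z \ne x} \{ -\partial_x g_R(z) \}.
\end{align*}
When positive, this is the least mass that has to be added at $x$ to make $x$ a median. We call $R$ a \textit{jump measure} at $x$ if
\begin{align}\label{eq:jump}
\alpha_x(R) > \max \Big[ 0, \limsup_{z \to x} \{ -\partial_x g_R(z) \} \Big].
\end{align}
Then, as mass is added at $x$, the median arrives there by a jump. The jump measure is \textit{smooth} if $\alpha_x(R) > \|g_R\|_x$, and a point is \textit{regular} if it has a smooth jump measure. The regular points form an open set, since $\alpha_x(R)$ is lower and $\|g_R\|_x$ is upper semicontinuous in $x$.

The next three results cover all cases.

\begin{theorem}\label{theo:flat}
If (ii) holds and $\X$ is a length space, then $\X$ is isometric to a closed convex subset of a Hilbert space.
\end{theorem}

\begin{theorem}\label{theo:round}
If (ii) holds and $\|d_y\|_x<1$ for some regular point $x$ and some $y \ne x$, then $\X$ is isometric to a closed convex subset of a sphere or to a closed subset of a circle.
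\end{theorem}

\begin{theorem}\label{theo:line}
If (ii) holds and neither Theorem \ref{theo:flat} nor Theorem \ref{theo:round} applies, then $\X$ is isometric to a closed subset of $\R$.
\end{theorem}

The idea behind the last two theorems is as follows. A space that is not a length space has jump measures. At the moment of a jump there are two distant medians, and by (ii) they are equally deep. Now distribute the mass at $x$ over a tiny cluster. The distant median does not notice the shape of the cluster, so the depth of the median near $x$ cannot depend on it either. This independence forces the space to be infinitesimally Hilbertian at every regular point $x$, and makes the depth of a median near $x$ a quadratic function of the distribution. The quadratic functions attached to different points must agree whenever the points are tied. Solving these equations gives the sphere.

\section{Four example scenarios}\label{sec:examples}

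\subsection{Directions, compositions and densities}

The unit sphere in $\R^p$, $p \ge 2$, is of type (b) under the chordal distance. Its deepest points therefore coincide with the maximizers of the chord depth of \cite{pandolfo}, which are by definition the medians.

The map $f \mapsto \sqrt f$ identifies the probability densities on $\R^p$, under the Hellinger distance, with the nonnegative part of a sphere in $L^2$. This set is closed and convex, so (i) holds. The same is true of compositions, that is, probability vectors. In each case the deepest points can be found by minimizing a single expectation, although $D$ is a double expectation.

The choice of distance matters. By Corollary \ref{cor:length}, (ii) fails on spheres with the arc length distance, and for compositions with at least three parts under the Fisher--Rao distance.

\subsection{Manifolds, normed spaces and Wasserstein spaces}

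By Corollary \ref{cor:length}, a complete connected Riemannian manifold without boundary satisfies (ii) only if it is a Euclidean space. This rules out hyperbolic spaces, flat tori, rotation groups, and positive definite matrices of size at least two with the affine invariant metric. A separable Banach space satisfies (ii) only if it is a Hilbert space. The $2$-Wasserstein space over $\R$ is a closed convex set of quantile functions and satisfies (i). Over $\R^p$ with $p \ge 2$, geodesics are not unique and (ii) fails.

\subsection{Kernel distances}

\cite{virta} obtains non-convex depth regions in $\R^p$ from the distances induced by the Gaussian and rational quadratic kernels. These spaces are subsets of a sphere. Both kernels are strictly positive definite, so any four feature vectors are affinely independent. Every space in (iii), on the other hand, contains four coplanar points. Hence (ii) fails for both kernels at every bandwidth.

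\subsection{A tripod}

Our last example can be checked by hand. Glue three unit intervals together at one endpoint. Spread the masses $1/2+2\eps$, $1/4-\eps$ and $1/4-\eps$ uniformly over the outermost pieces of length $\eps$ of the three legs. The unique median lies in the first piece. As $\eps \to 0$, its depth tends to $17/16$, while the depth of the branch point tends to $5/4$.

\section{Discussion}

Theorem \ref{theo:main} shows that, outside a short list of spaces, the deepest point is a location functional distinct from the median. Its robustness and efficiency therefore need their own study.

The theorem is qualitative, and it concerns all distributions at once. In a space outside the list, the two centers may still agree under symmetry, or be close for concentrated distributions. It would be useful to bound their distance in terms of the geometry. We have also not treated spaces with isolated points, such as finite graphs. There one must first decide how the depth should account for an atom at the point of evaluation.

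\appendix

\section{Proofs}

Clearly (i) implies (ii), and Theorems \ref{theo:flat}--\ref{theo:line} show that (ii) implies (iii). We begin with the remaining implication.

\subsection{Sufficiency}

\begin{proof}[Proof of Lemma \ref{lem:sphere}]
Center the sphere at the origin and let $v = \E\{\sgn(X-x)\}$, so that $D(x;P) = 1-\|v\|^2$. Since $\langle X-x,x\rangle = -\|X-x\|^2/2$, the normal component of $v$ has length $g(x)/(2r)$. By dominated convergence, its tangential component is $-\mathrm{grad}\, g(x)$.
\end{proof}

\begin{proof}[Proof that (iii) implies (i)]
It suffices to find in $\X$ a median of $P$ relative to the ambient Hilbert space, line, sphere or circle. Indeed, the medians in $\X$ are then the ambient medians that lie in $\X$. The ambient medians are the ambient deepest points, by convexity in the flat cases and by Lemma \ref{lem:sphere} in the others.

In a Hilbert space, the objective is convex, continuous and coercive, so it has a minimizer. Projection onto a closed convex set containing the support does not increase it. On a line, the smallest median belongs to the support. On a circle, the chordal distance to a point is concave along arcs that avoid the point. Hence $g$ is concave on each arc complementary to $\X$ and attains its minimum on $\X$.

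Finally, let $\X$ be a closed convex subset of the unit sphere. The cone $K$ over $\X$ is closed and convex. Extend $g$ to the unit ball by $g(x) = \E\{(2-2\langle x,X\rangle)^{1/2}\}$. The extension is concave and weakly sequentially continuous, so it has a minimizer. Projection onto $K$ does not increase the norm, nor decrease inner products with elements of $K$. Hence some minimizer has the form $tx$, with $x\in \X$ and $t \in [0,1]$. If $t=1$, we are done. If $t<1$, concavity shows that the minimum equals $g(0)=\sqrt2$. But $\E\{g(X)\} \le (\E\|X_1-X_2\|^2)^{1/2} \le \sqrt 2$, so the minimum is again attained on $\X$.
\end{proof}

\subsection{Notation and tools}

\textit{From now on, (ii) is assumed.} All measures are finite and have bounded support, and $|P|$ is the total variation of $P$. For signed measures we write
\begin{align*}
q_p(P,Q) := \iint c_p \, dP\, dQ, \qquad q_p(P) := q_p(P,P), \qquad \partial_p f(P) := \int \partial_p f \, dP.
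\end{align*}
Deepest points are the minimizers of $p \mapsto q_p(P)$.

Let $a = d(p,z)$ and $b=d(p,w)$ be positive. Then $|c_p(z,w)| \le 1$, and the derivatives of $c_p(z,w)$ with respect to the three side lengths are bounded by $1/a+1/b$. Thus moving the three points by $o(\min\{a,b\})$ changes $c_p(z,w)$ by $o(1)$. We use this without comment. Direct computation gives
\begin{gather}
0 \le c_p(z,w) + \partial_p d_w(z) \le \frac{a}{2b}, \label{eq:cos}\\
q_p(\delta_z-\delta_w) = \frac{d^2(z,w)-(a-b)^2}{ab}, \qquad q_p(\delta_z+\delta_w) = \frac{(a+b)^2-d^2(z,w)}{ab}. \label{eq:two}
\end{gather}
We also note that two quadratic forms which agree on a convex set agree on its linear span.

The variational principle of \cite{ekeland} states the following. If $F$ is continuous and bounded below on a complete metric space, then for every point $a$ and every $\kappa>0$ there is a point $m$ with $F(m)+\kappa d(a,m) \le F(a)$ and $\partial_m F \ge -\kappa$ everywhere. Our first lemma extends (ii) to such points. The iteration in its proof is in the style of \cite{borwein}.

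\begin{lemma}\label{lem:key}
Let $P$ be a positive measure, possibly with atoms, and suppose that $\partial_m g_P \ge -\eps$ everywhere, where $\eps>0$. Then, for an absolute constant $C$ and all $p$,
\begin{align*}
q_m(P) \le q_p(P) + C (|P|+\eps)(\eps + P\{m\} + P\{p\}).
\end{align*}
\end{lemma}

\begin{proof}
First, any atomless $P_0$ acquires a unique median after the addition of a suitable atomless measure of mass at most $\delta$. To see this, put $\eps_k = 3^{-k}\delta$. Choose $x_k$ minimizing $g_{P_{k-1}}$ to within $\eps_k/k$, and set $P_k = P_{k-1}+\eps_k\nu_k$, where $\nu_k$ is an atomless distribution on $B(x_k,1/k)$. The mass added after step $k$ is $\eps_k/2$. So, for the limit measure, the objective at $z$ exceeds that at $x_k$ by at least $\eps_k\{d(z,x_k)/2-3/k\}$. Every minimizing sequence is thus eventually within $7/k$ of $x_k$, for each $k$. It follows that the median exists and is unique, and that the $x_k$ are bounded.

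Now remove the atoms at $m$ and $p$ from $P$ to get $P'$, and let $\eps' = \eps+P\{m\}+P\{p\}$. For $P'' = P'+2\eps'\delta_m$ we have $g_{P''} \ge g_{P''}(m)+\eps' d_m$. Replace each atom of $P''$ by an atomless measure of the same mass within distance $\delta$, and apply the first paragraph. The unique median so obtained tends to $m$ as $\delta \to 0$. By (ii), it is at least as deep as $p$. As $P'$ charges neither $m$ nor $p$, dominated convergence gives $q_m(P') \le q_p(P') + O\{\eps'(|P|+\eps')\}$, and the claim follows.
\end{proof}

To keep track of several scales, we fix a free ultrafilter on $\mathbb{N}$ and take all limits of sequences along it. A \textit{moving} point, number, measure or function is a sequence of such objects, indexed by $n$, and a \textit{fixed} one is a constant sequence. Operations are performed termwise. We write $a \approx b$ if $\lim (a-b) = 0$, $a \gtrapprox b$ if $\lim(a-b) \ge 0$, and $p \approx x$ if $d(p,x) \approx 0$. The symbols $o$ and $O$ refer to the same limit. Points introduced by ``$p \approx x$'' are always moving.

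We use two elementary principles. First, an approximate relation that holds for every moving point of a moving set holds uniformly on the set, and can be integrated over it. (Choose a nearly worst point for each $n$.) Second, if finitely many inequalities can be met to within every fixed error, then they can be met to within $o(1)$, by a diagonal choice. We also use the completeness of ultralimits of metric spaces \citep[Lemma I.5.53]{bridson}.

A \textit{field} is a moving function with bounded Lipschitz constant. For a field $f$ and a fixed point $x$, let $\|f\|_x$ be the supremum of $\lim |\partial_p f(z)|$ over $p,z\approx x$. The supremum is attained, and for fixed $f$ this agrees with the earlier definition. A moving point $m$ is a \textit{near-minimizer} of a field $F$ if $\partial_m F(z) \gtrapprox 0$ for all moving $z$. It is a \textit{local near-minimizer} if this holds for all $z \approx m$. For positive moving measures of bounded mass, Lemma \ref{lem:key} gives
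\begin{align}\label{eq:key}
q_m(P) \lessapprox q_p(P) \quad \text{if $m$ is a near-minimizer of $g_P$ and } P\{m\} \approx P\{p\} \approx 0.
\end{align}

\begin{lemma}\label{lem:ekeland}
Let $F$ be a field and $p$ a moving point.
\begin{enumerate}
\item[(a)] If $F(z) \gtrapprox F(p)$ for all moving $z$, then $F$ has a near-minimizer $m \approx p$, and every local near-minimizer $m \approx p$ is a near-minimizer.
\item[(b)] If $0<r\approx 0$ and $F(z) \ge F(p) - o\{r+d(p,z)\}$ for all $z \approx p$, then $F$ has a local near-minimizer within $o(r)$ of $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $F \ge F(p)-\delta$ with $0<\delta\approx0$. Apply Ekeland's principle from $p$ with $\kappa=\sqrt\delta$. For the second claim, $F(z) \gtrapprox F(m)$ implies $\partial_m F(z) \gtrapprox 0$ when $z \not\approx m$.

(b) On the closed ball of radius $r$ about $p$ we have $F \ge F(p)-\delta r$ with $0<\delta \approx 0$. Ekeland's principle on this ball, with $\kappa = \sqrt\delta$, gives $m$ within $\sqrt\delta r$ of $p$. For $z\approx p$ outside the ball, use $F(m) \le F(p)$ and $r+d(p,z) = O\{d(m,z)\}$.
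\end{proof}

A \textit{cluster} at a fixed point $x$ is a positive moving measure of bounded mass whose support is finite and consists of points $\approx x$. A \textit{unit cluster} has mass one, and a \textit{signed cluster} is a difference of clusters.

We often \textit{spread} a mass located at a point $p$. For this, choose $0<r\approx0$ negligible compared with all positive distances between the points and cluster atoms under consideration. Then divide the mass equally between points $w_1,\ldots,w_n$ within $o(r)$ of $p$ such that $0<d(w_{i+1},p) \le d(w_i,p)/4$. The new atoms have masses $\approx 0$. If $p$ was a local near-minimizer of $g_\mu+f$, where $\mu$ is the measure being modified, then by Lemma \ref{lem:ekeland}(b) the new function has a local near-minimizer within $o(r)$ of $p$. We call it the \textit{successor} of $p$. Passing from $p$ to its successor changes cosines and difference quotients involving the other old points by $o(1)$.

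\subsection{Length spaces}

\begin{proof}[Proof of Theorem \ref{theo:flat}]
The bounded moving points modulo $\approx$ form a complete metric space $\hat\X \supset \X$. It has midpoints and is therefore geodesic. By Ekeland's principle and Lemma \ref{lem:key}, every finitely supported positive $P$ on $\hat \X$ has a median $m$ with $q_m(P) \le q_p(P) + O\{|P|(P\{m\}+P\{p\})\}$ for all $p \in \hat\X$.

Let $\gamma:[0,L] \to \hat\X$ be a unit speed geodesic and $z$ a point off it. For $r<s<t$, put $P_0 = \delta_{\gamma(r)}+\delta_{\gamma(t)}$ and $K(s) = q_{\gamma(s)}(P_0,\delta_z)$. We claim that $K$ is constant on $(r,t)$. Let $\nu$ be uniform on $N$ points of $\gamma$ within $1/N$ of $\gamma(s)$, and let $P = P_0+\eps\delta_z+2\eps\nu$. Its median $m$ is within $4/N$ of $\gamma(s)$. We have $q_m(P_0) \ge 0$. The atoms of $\nu$ minimize $g_{P_0}$, so \eqref{eq:cos} gives $q_m(P_0,\nu) \ge 0$. Both quantities vanish if $m$ is replaced by $\gamma(s')$ with $s' \in (r,t)$. Letting $N \to \infty$, we get $2\eps K(s) \le 2\eps K(s')+O(\eps^2)$, which proves the claim.

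Write $f(s) = d\{\gamma(s),z\}$ and $\phi(s) = f^2(s)-s^2$, and denote divided differences by brackets. Then $K(s) = (\phi[r,s]-\phi[s,t])/\{2f(s)\}$. The claim says that $\phi[r,s,t]/f(s)$ does not depend on the middle point $s$. Subtracting two instances with a common endpoint gives the same statement for the left and the right point. Hence, for a constant $C$,
\begin{align*}
\phi[r,s,t] = C f(r)f(s)f(t), \qquad 0<r<s<t<L.
\end{align*}
If $C=0$, then $\phi$ is affine. Otherwise, the identity
\begin{align*}
\phi[r,s,t,u] = -Cf(r)f(s)f(t)f(u)\cdot(1/f)[r,u]
\end{align*}
and the symmetry of its left side show that $1/f$ is affine, with slope $a$, say. Then $\phi''=2Cf^3$ reads $6a^2f^4-2=2Cf^3$, so $f$ is constant.

Thus each $z \in \hat\X$ has either $\phi$ affine or $f$ constant. The two conditions define disjoint closed sets, and the first contains $\gamma$. As $\hat\X$ is connected, $\phi$ is always affine.

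The rest is standard. By induction, each finitely supported distribution $\pi$ has a point $b(\pi)$ such that $\int d_w^2\, d\pi(w) - d_{b(\pi)}^2$ is constant. Therefore $\iint d^2 \, d(\pi-\pi')\,d(\pi-\pi') = -2d^2\{b(\pi),b(\pi')\} \le 0$. This is the criterion of \cite{schoenberg} for an isometric embedding into a Hilbert space. The image of $\X$ is closed and has approximate midpoints, so it is convex.
\end{proof}

\subsection{Local structure}

Fix $x \in \X$ and a field $f$. In this subsection all clusters are at $x$. A \textit{local median} of a unit cluster $\mu$ is a local near-minimizer $m\approx x$ of $g_\mu+f$. Put
\begin{align*}
J_p(\mu) := q_p(\mu) - 2\partial_p f(\mu).
\end{align*}
We call $f$ \textit{rigid} with value $\Phi \in \R$ if, for every unit cluster $\mu$ and every $p \approx x$ with $\mu\{p\} \approx 0$,
\begin{align*}
J_p(\mu) \gtrapprox \Phi, \qquad \text{with } J_p(\mu) \approx \Phi \text{ if $p$ is a local median of $\mu$.}
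\end{align*}
Lemma \ref{lem:jump} will show that jump measures give rigid fields.

A point $p \approx x$ is \textit{stable} if $\partial_p f(z) \ge \kappa-1$ for some fixed $\kappa>0$ and all $z \approx x$. If $x$ is stable, then every unit cluster has a local median, by Lemma \ref{lem:ekeland}(b). Moreover, if the cluster lies within $r$ of $x$, then its local medians lie within $O(r)$ of $x$.

\begin{lemma}\label{lem:variation}
Let $f$ be rigid, and let $m$ be a stable local median of $\mu$ with $\mu\{m\}\approx0$. Put $\lambda = q_m(\mu)-\partial_m f(\mu)$. Then:
\begin{enumerate}
\item[(a)] $q_m(\mu,\delta_z)-\partial_m f(z) \approx \lambda$ for all $z \approx x$ with $z \neq m$.
\item[(b)] $q_m(\sigma) \gtrapprox 0$ for all signed clusters $\sigma$ of total mass zero with $\sigma\{m\}=0$.
\item[(c)] $\lambda \lessapprox 0$. Moreover, $\lambda \approx 0$ or $q_m(\mu) \approx 1$.
\end{enumerate}
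\end{lemma}

\begin{proof}
Let $\sigma_1,\sigma_2$ be unit clusters without mass at $m$. Fix a small $\tau>0$, and then $\eps>0$ much smaller than $\tau\kappa$. By stability, $m$ is a local median of
\begin{align*}
(1-\tau-2\eps)\mu+\tau\delta_m+\eps\sigma_1+\eps\sigma_2.
\end{align*}
Spread $\tau\delta_m$ to obtain $\mu'$ and a successor $m'$. For $\sigma = \sigma_1-\mu$ and for $\sigma = \sigma_1-\sigma_2$, the measure $\mu'+t\sigma$ is a unit cluster when $|t|\le\eps$. By rigidity, the limit of the quadratic polynomial $t \mapsto J_{m'}(\mu'+t\sigma)$ has a local minimum at zero. For the first choice of $\sigma$, the first derivative gives $q_m(\mu,\sigma_1)-\partial_m f(\sigma_1) \approx \lambda+O(\tau)$. This proves (a), as $\tau$ is arbitrary. For the second choice, the second derivative gives (b).

Let $0<r\approx0$ be negligible compared with the distances from $m$ to the other atoms of $\mu$. By \eqref{eq:cos} and (a),
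\begin{align*}
\partial_m(g_\mu+f)(z) \approx -\lambda \qquad \text{if } 0<d(m,z)\le r.
\end{align*}
Thus $\lambda \lessapprox 0$. Suppose $\lim\lambda<0$. Take $w \neq m$ within $o(r)$ of $m$, and put $\mu' = (1-\tau)\mu+\tau\delta_w$ for a small fixed $\tau>0$. Then $\partial_m(g_{\mu'}+f)(z)$ exceeds a fixed positive constant for all $z \approx x$, $z\ne m$. For $d(m,z)\le r$ this follows from the display. For $d(m,z)>r$ it follows from stability and $\partial_m d_w(z) \approx 1$.

Hence $m$ is a local median of $(1-t)\mu'+t\delta_z$ for all such $z$ and all small fixed $t\ge0$. By rigidity, the limit of $J_m$ is constant in $t$, so $q_m(\delta_z-\mu') \approx 0$. Integrating over $z$ with respect to $\mu'$ gives $q_m(\mu') \approx 1$. Let $\tau \to 0$.
\end{proof}

Call $x$ a \textit{cusp} if $c_x(z,w) \to 1$ as $z,w \to x$ through points other than $x$. \textit{There are only countably many cusps.} Indeed, each cusp has an integer $k$ such that $c_x>1/2$ on the punctured ball of radius $1/k$. The angles of a triangle sum to $\pi$, so a set of diameter below $1/k$ contains at most two cusps with this $k$. Separability gives the claim.

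\begin{lemma}\label{lem:cusp}
Let $f$ be rigid, $x$ stable and $L := \|f\|_x \ge 1$. Then $x$ is a cusp, and $\partial_x f(z) \approx L$ for all $z\approx x$ with $z \ne x$.
\end{lemma}

\begin{proof}
Applying rigidity to Dirac measures gives $\Phi \le 1-2L \le -1$. Let $z,w \approx x$ differ from $x$. Fix $0<\eps<\kappa/4$, and obtain $\mu$ from $(1-2\eps)\delta_x+\eps\delta_z+\eps\delta_w$ by spreading the mass at $x$. By stability, the distance from $x$ to any local median of $\mu$ is negligible compared with $d(x,z)$ and $d(x,w)$. We claim that some local median $m$ has $q_m(\mu) \approx 1$.

Take any local median $m$. If it is stable, use Lemma \ref{lem:variation}(c), and note that $\lambda \approx 0$ gives $q_m(\mu) \approx -\Phi \ge 1$.

If $m$ is not stable, there is $p \approx x$ with $\partial_m f(p) \lessapprox -1$. Since $m$ is a local median, $\partial_m f(p) \approx -1$ and $\partial_m g_\mu(p) \approx 1$. With $r = d(m,p)$, the latter implies $\mu\{B(p,r/2)\} \approx 0$. Let $\mu_t = (1-t)\mu+t\delta_m$ for fixed $t\in[0,1]$. Then $m$ is a local median of $\mu_t$, and the values of $g_{\mu_t}+f$ at $m$ and $p$ differ by $o(r)$. Lemma \ref{lem:ekeland}(b) gives local medians $p_t$ of $\mu_t$ within $o(r)$ of $p$. Hence $J_p(\mu_t) \approx \Phi$ for all $t$, and so $q_p(\mu-\delta_m) \approx 0$. By \eqref{eq:cos}, $q_p(\mu,\delta_m) \gtrapprox \partial_m g_\mu(p) \approx 1$. Therefore $q_{p_0}(\mu) \approx q_p(\mu) \approx 1$, proving the claim.

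For a local median as in the claim, $\partial_m f(\mu) \approx (1-\Phi)/2 \ge L$. On the support of $\mu$ we have $c_m \le 1$ and $\partial_m f \lessapprox L$. As $z$ and $w$ carry fixed positive masses, $c_m(z,w) \approx 1$ and $\partial_m f(z) \approx L$. The same relations then hold with $x$ in place of $m$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\mathcal F$ be a nonempty convex set of fields. Suppose that each $f \in \mathcal F$ has a fixed number $\alpha_f>\|f\|_x$ such that $f/\alpha_f$ is rigid, with value $\Phi_f$.
\begin{enumerate}
\item[(a)] For each $p \approx x$, the form $\lim q_p$ is positive semidefinite on signed clusters. Let $T_p$ be the associated Hilbert space, $u_p(\sigma)\in T_p$ the image of $\sigma$, and $u_p(z) := u_p(\delta_z)$.
\item[(b)] Each $h$ in the span of $\mathcal F$ is \emph{smooth at $x$}, in the following sense. For every $p\approx x$ there is $\nabla_p h \in T_p$ such that $|\nabla_p h| = \|h\|_x$ and $\partial_p h(\sigma) \approx \langle \nabla_p h,u_p(\sigma)\rangle$ for all $\sigma$. Moreover, $\|f\|_x^2 = -\alpha_f^2\Phi_f$ for $f \in \mathcal F$.
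\item[(c)] For any field $h$ smooth at $x$, there are distinct $p,z,z' \approx x$ with $\nabla_p h = \|h\|_x u_p(z)$ and $u_p(z') = -u_p(z)$.
\item[(d)] If $\dim T_x \ge 2$ and $f \in \mathcal F$, then $\partial_x f(z) \approx -\|f\|_x$ for some $z \approx x$.
\end{enumerate}
\end{lemma}

\begin{proof}
When working with a single $f \in \mathcal F$, we normalize $\alpha_f=1$. All points $p \approx x$ are then stable. In Lemma \ref{lem:variation}(c), $q_m(\mu)\approx1$ would give $\lambda \gtrapprox 1-\|f\|_x>0$, which is impossible. So $\lambda \approx 0$, and at each local median with $\mu\{m\} \approx 0$,
\begin{align}\label{eq:star}
q_m(\mu,\sigma) \approx \partial_m f(\sigma) \ \text{ for all signed clusters } \sigma, \qquad q_m(\mu) \approx -\Phi.
\end{align}
Every $p\approx x$ is a local median of $\delta_p$. Passing to its successor shows that the conclusion of Lemma \ref{lem:variation}(b) holds at every $p \approx x$.

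\textit{Step 1: positivity.} Let $p,z \approx x$ be distinct, and let $\sigma$ be a signed cluster of total mass $t$. We may assume $\sigma\{p\}=0$. For a small fixed $\eps>0$, the point $p$ is a local median of $(1-\eps)\delta_p+\eps\delta_z$. Spreading the mass at $p$ gives a cluster $\mu_1+\eps\delta_z$ and a successor $m$. Moving mass to a local median preserves that median, so $m$ is also a local median of $\mu_1+\eps\delta_m$. Spreading $\eps\delta_m$ gives $\mu_1+\eps\mu_2$ and a successor $m'$. Apply \eqref{eq:star} at $m$ and at $m'$, tested against $\delta_z$, and subtract. This gives $q_{m'}(\mu_2,\delta_z) \approx 1$. Hence $c_{m'}(w,z) \approx 1$ for some atom $w$ of $\mu_2$.

Now $q_{m'}(\delta_w-\delta_z) \approx 0$ and $q_{m'}(\delta_w-\delta_z,\delta_z) \approx 0$. The Cauchy--Schwarz inequality on measures of total mass zero, applied to $\sigma-t\delta_z$, yields $q_{m'}(\delta_w-\delta_z,\sigma) \approx 0$. By \eqref{eq:cos}, $c_w(m',y) \approx -c_{m'}(w,y)$ when $y=z$ or $y$ is an atom of $\sigma$. Thus $\zeta = \delta_{m'}+\delta_z$ satisfies $q_w(\zeta) \approx q_w(\zeta,\sigma) \approx 0$. Since $\sigma-t\zeta/2$ has total mass zero,
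\begin{align*}
q_p(\sigma) \approx q_w(\sigma) \approx q_w(\sigma-t\zeta/2) \gtrapprox 0.
\end{align*}
This proves (a). If we start with $p,z$ such that $\partial_p h(z) \approx \|h\|_x$, then the points $w,z,m'$ prove (c).

\textit{Step 2: gradients.} Given $p$ and $\sigma$ with $\sigma\{p\}=0$, spread $\delta_p$ to obtain $\mu$ and a successor $m$. By the geometric spacing, all but at most one of the atoms $w$ of $\mu$ satisfy $d(w,m) \ge \{d(w,p)+d(m,p)\}/3$. Integrating over these atoms defines a signed cluster
\begin{align*}
\xi := \int \frac{d(w,p)\delta_w - d(m,p)\delta_m}{d(w,m)}\, d\mu(w).
\end{align*}
The number $d(p,z)d(p,w)c_p(z,w)$ is the value at $(\delta_z-\delta_p,\delta_w-\delta_p)$ of the bilinear form $-\frac12\iint d^2$. Bilinearity and \eqref{eq:star} therefore give
\begin{align*}
q_p(\xi,\sigma) \approx q_m(\mu,\sigma) \approx \partial_p f(\sigma), \qquad q_p(\xi) \approx \partial_p f(\xi) \approx -\Phi.
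\end{align*}
So $|\partial_p f(\sigma)| \lessapprox (-\Phi)^{1/2}|u_p(\sigma)|$ for every $\sigma$, and the bound is attained at $\xi$. The Riesz theorem gives $\nabla_p f$, with squared norm $-\Phi$ for all $p \approx x$. By \eqref{eq:star}, $u_m(\mu) = \nabla_m f$ at every local median with $\mu\{m\}\approx0$, and $|\nabla_m f|^2 \le \|f\|_x<1$.

Each $h$ in the span of $\mathcal F$ now has gradients. The quadratic forms $h \mapsto |\nabla_p h|^2$, $p \approx x$, agree on $\mathcal F$ and hence on its span. It follows that $\|h\|_x \le |\nabla_x h|$. It remains to prove the reverse inequality, which is clear if $\dim T_x=1$, and (d).

\textit{Step 3: rays.} For $0<r\approx0$, let $C_r \subset T_x$ consist of the vectors $\hat p = u_x\{r^{-1}d(x,p)\delta_p\}$ with $d(x,p) = O(r)$. We have $|\hat p-\hat z| \approx d(p,z)/r$. So $C_r$ is an ultralimit of rescalings of $\X$, and is closed. Let $G = \nabla_x f \ne 0$ and $e=-\sgn(G)$. We claim that
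\begin{align}\label{eq:ray}
C_r \not\subset \R G \quad \text{implies} \quad \{se : s \ge 0\} \subset C_r.
\end{align}

Let $\Pi$ be the plane spanned by $G$ and a vector of $C_r\setminus\R G$, and let $a \in C_r \cap \Pi$. Choose $b \in C_r\cap\Pi$ such that $u = \sgn(b-a)$ is not parallel to $G$. For $0<t<1$, the function
\begin{align*}
y \mapsto (1-t)|y-a|+t|y-b|+\langle G,y\rangle
\end{align*}
has a unique minimizer $y_t$ on $T_x$. It lies in $\Pi$ and is continuous in $t$. It equals $a$ exactly when $|tu-G| \le 1-t$, that is, when
\begin{align*}
t \le t(u) := \frac{1-|G|^2}{2(1-\langle u,G\rangle)} \in (0,1).
\end{align*}

We show that $y_t \in C_r$. Put the masses $1-t$ and $t$ at representatives of $a$ and $b$, and spread them to get $\mu = (1-t)\mu_a+t\mu_b$. Let $m$ be a local median, so that $u_m(\mu) = \nabla_m f$. If $\hat m \notin \{a,b\}$, then $v = (1-t)\sgn(a-\hat m)+t\,\sgn(b-\hat m)$ satisfies $|v|^2 = \langle G,v\rangle = |G|^2$. So $v=G$, which means $\hat m = y_t$. If $\hat m = a$, then $|G-tu| = |\nabla_m f-tu_m(\mu_b)| \le 1-t$, and again $\hat m=y_t$. The case $\hat m=b$ is symmetric.

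Let $K$ be the compact set of limits of $\sgn(y-a)$ as $y \to a$ in $(C_r\cap\Pi)\setminus\{a\}$. Letting $t \downarrow t(u)$ in the equation $v=G$ shows that $K$ contains
\begin{align*}
u^* := \frac{t(u)u-G}{1-t(u)}.
\end{align*}
This is a positive combination of $u$ and $e$, so it is strictly closer to $e$ than $u$ is. By continuity, $K$ contains $w^*$ for every $w \in K$ not parallel to $G$. Hence the element of $K$ closest to $e$ is $e$ itself. A closed subset of the plane that contains $0$ and has $e$ as a limiting direction at each of its points contains the ray through $e$ \citep{nagumo}. This proves \eqref{eq:ray}.

\textit{Step 4.} Let $\dim T_x \ge 2$. Write $h = f_1-f_0$, where $f_0,f_1$ are nonnegative multiples of elements of $\mathcal F$. We choose $r = d(x,z)$ so that $C_r$ contains both $-\nabla_x f_0$ and $-\nabla_x f_1$. If these vectors lie on a common line through $0$, take $u_x(z)$ off that line and use \eqref{eq:ray}. Otherwise take any $z\approx x$, $z \neq x$. Then \eqref{eq:ray} applies to one of the two vectors, and consequently to the other.

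If $\nabla_x h \neq 0$, representatives $p_0,p_1$ of the two vectors satisfy $\partial_{p_1}h(p_0) \approx |\nabla_x h|$. This completes (b). A representative of $-\nabla_x f$ proves (d).
\end{proof}

\subsection{Regular points}

\begin{lemma}\label{lem:jump}
Let $R$ be a jump measure at $x$ and $\alpha = \alpha_x(R)$. Then $g_R/\alpha$ is rigid, $x$ is stable, and
\begin{align}\label{eq:value}
\alpha^2\Phi \approx q_y(\alpha\delta_x+R)-q_x(R)
\end{align}
for any moving $y$ with $-\partial_x g_R(y) \approx \alpha$.

More generally, let $R = R_0+t\delta_z$, where $R_0$ is a reference measure and $z \neq x$ and $t>0$ are fixed. Suppose that \eqref{eq:jump} holds and that $-\partial_x g_R(z)<\alpha := \alpha_x(R)$. Then $(g_{R_0}+tg_\nu)/\alpha$ is rigid, with the value \eqref{eq:value}, for every unit cluster $\nu$ at $z$.
\end{lemma}

\begin{proof}
Stability is \eqref{eq:jump}. This condition also gives $y \not\approx x$. The point $y$ is bounded, because $\partial_x g_R \to |R|$ at infinity. In the second case, $y \not\approx z$ as well.

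For a unit cluster $\mu$ at $x$, let $P = \alpha\mu+R$ in the first case and $P = \alpha\mu+R_0+t\nu$ in the second. Then $g_P \approx \alpha d_x+g_R$ uniformly. The latter function is minimized at $x$ and, up to $o(1)$, at $y$. By Lemma \ref{lem:ekeland}(a), $g_P$ has a near-minimizer $y' \approx y$, and the local medians of $\mu$ are near-minimizers too. An atomless measure gives uniformly small mass to small balls, so $q_{y'}(P) \approx q_y(\alpha\delta_x+R)$. For $p \approx x$, \eqref{eq:cos} gives $q_p(P) \approx q_x(R)+\alpha^2J_p(\mu)$. Now apply \eqref{eq:key}.
\end{proof}

If $\nu$ runs through atomless distributions whose supports shrink to $z\ne x$, then $\alpha_x(\nu) \to 1$. We use this repeatedly.

\begin{lemma}\label{lem:regular}
Let $x$ be regular and let $z \ne x$ be fixed. For every $\eps>0$ there is $r>0$ such that
\begin{align}\label{eq:tame}
d_z-d_{z'} \text{ is $\eps$-Lipschitz on } B(x,r) \text{ whenever } d(z,z')<r.
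\end{align}
All linear combinations of the functions $d_z$, $z \neq x$, and $g_R$, for reference measures $R$, are smooth at $x$. The map $z \mapsto \nabla_x d_z$ is continuous, and $\nabla_x g_R = \int \nabla_x d_z\, dR(z)$.
\end{lemma}

\begin{proof}
A smooth jump measure remains one after the addition of any reference measure of small mass. By Lemmas \ref{lem:smooth} and \ref{lem:jump}, all linear combinations of the functions $g_R$ are therefore smooth at $x$. If \eqref{eq:tame} holds at $z$, then $d_z$ is the $\|\cdot\|_x$-limit of $g_\nu$ as $\nu$ shrinks to $z$. Smoothness passes to such limits, and $\nabla_x d_z$ is continuous on the set of these $z$. If this set carries $R$, the integral formula follows by cutting $R$ into countably many small pieces. It thus suffices to prove \eqref{eq:tame}, which is equivalent to $\|d_z-d_{z'}\|_x=0$ for all $z'\approx z$.

Suppose that some smooth jump measure $R_0$ has $-\partial_x g_{R_0}(z)<\alpha_x(R_0)$. For a small fixed $t>0$, Lemmas \ref{lem:smooth} and \ref{lem:jump} apply to the segment of fields
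\begin{align*}
g_{R_0}+t\{(1-s)d_z+sd_{z'}\}, \qquad 0\le s\le 1,
\end{align*}
with $\alpha$ and $\Phi$ independent of $s$. Their gradients have constant norm, so they coincide. Hence $\|d_z-d_{z'}\|_x = 0$.

It remains to exclude a point $y\neq x$ with $-\partial_x g_R(y) = \alpha_x(R)$ for all smooth jump measures $R$. For such a point, put $\Delta(w) = \{d(x,w)-d(y,w)\}/d(x,y)$, so that $\alpha_x(R) = \int\Delta\,dR$ for these $R$. This relation determines the function $\Delta$. Two such points would therefore each lie between $x$ and the other, so $y$ is unique, and \eqref{eq:tame} holds at all other points. By \eqref{eq:value} and Lemma \ref{lem:smooth}(b),
\begin{align}\label{eq:stuck}
q_x(\sigma)-\|g_\sigma\|_x^2 = q_y\Big(\sigma+\delta_x\int\Delta\,d\sigma\Big)
\end{align}
for smooth jump measures $\sigma$. Both sides are quadratic forms, so \eqref{eq:stuck} holds for differences of reference measures. By approximation, it holds for finitely supported signed measures on $\X\setminus\{x,y\}$.

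For $\sigma=\delta_w$ we get $1-\|d_w\|_x^2 = 1+2\Delta(w)c_y(x,w)+\Delta^2(w)$. If the left side were positive, atomless distributions near $w$ would be smooth jump measures. Then $\Delta(w)=1$ and $c_y(x,w)=-1$, and the right side would vanish. So both sides vanish, which forces $\Delta(w)=\pm1$.

Next take $\sigma = \delta_w-\delta_{w'}$ with $\Delta(w)=\Delta(w')=1$. By \eqref{eq:two}, $q_x(\sigma) \le q_y(\sigma)$, so \eqref{eq:stuck} gives $\nabla_x d_w = \nabla_x d_{w'}$. Thus $\nabla_x d_w$ is a constant unit vector on $\{\Delta=1\}\setminus\{y\}$. For a smooth jump measure $R$ we obtain
\begin{align*}
\|g_R\|_x \ge R\{\Delta=1\}-R\{\Delta=-1\} = \alpha_x(R),
\end{align*}
a contradiction.
\end{proof}

Let $\mathcal S$ be the vector space of fixed, finitely supported signed measures. For regular $x$ and $P \in \mathcal S$, put
\begin{align*}
v_x(P) := \sum_{z \ne x} P\{z\}\nabla_x d_z, \qquad N_x(P) := q_x(P)-|v_x(P)|^2.
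\end{align*}
We write $N_x(z,w)$ for the associated bilinear form at $(\delta_z,\delta_w)$. Thus $N_x(x,\cdot)=0$, and for $z,w \neq x$,
\begin{align*}
N_x(z,w) = c_x(z,w)-\langle\nabla_x d_z,\nabla_x d_w\rangle, \qquad N_x(z,z) = 1-\|d_z\|_x^2 \ge 0.
\end{align*}
The next lemma is a version of (ii) for measures with large atoms.

\begin{lemma}\label{lem:atoms}
Let $P \in \mathcal S$ be positive, and let $x$ be a regular median of $P$ with $P\{x\} \ge |v_x(P)|$.
\begin{enumerate}
\item[(a)] If $P\{y\}=0$, then $N_x(P) \le q_y(P)$.
\item[(b)] If $y$ is regular, then $N_x(P) \le N_y(P)+(|v_y(P)|-P\{y\})_+^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $y \ne x$. Let $h = \sum_{z\ne x}P\{z\}d_z$, $a=|v_x(P)|$ and $b = \min(a,P\{x\})$. Take $p,z,z'$ from Lemma \ref{lem:smooth}(c). Replace the atom at $x$ by a cluster $\mu$ of the same mass on $\{z,z'\}$ with $u_p(\mu) = b\,u_p(z)$. In case (b), do the same at $y$. Call the result $P'$. By \eqref{eq:tame}, the replacement at either point does not affect the gradients at the other. So \eqref{eq:cos} gives
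\begin{align*}
q_p(P') \approx q_x(P)+b^2-2ab = N_x(P)+(a-b)^2,
\end{align*}
and likewise at $y$ in case (b).

At $x$ we have $a=b$, that is, $u_p(\mu) = \nabla_p h$. By \eqref{eq:cos}, $\partial_p g_\mu(w) \ge -q_p(\mu,\delta_w) \approx -\partial_p h(w)$ for $w \approx x$. So $p$ is a near-minimizer of $g_{P'}$, by Lemma \ref{lem:ekeland}(a). Both claims now follow from \eqref{eq:key}.
\end{proof}

\subsection{Spheres}

We need one more consequence of Ekeland's principle. It holds in any complete metric space.

\begin{lemma}\label{lem:descent}
Let $L=d(a,y)$ and $\eta>0$, and suppose that no point has distance at most $L/2+\eta$ from both $a$ and $y$. Let $F \ge d_y$ be continuous with $F(a) \le L+\eta/2$. Then there is $x \in B(a,L/2)$ with $F(x) \le F(a)$,
\begin{align*}
d(a,x)+d(x,y) \le F(a)+\eta/4, \qquad \text{and} \qquad \partial_x F \ge \eta/(2L)-1 \ \text{ near } x.
\end{align*}
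\end{lemma}

\begin{proof}
Apply Ekeland's principle from $a$, on the closed ball of radius $L/2$ about $a$, with $\kappa = 1-\eta/(2L)$. This gives the first two inequalities. The second of them and the hypothesis rule out $d(a,x)=L/2$, and the last inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:round}]
\textit{Step 1: ties.} By \eqref{eq:tame}, there are small disjoint balls $U \ni x$, $U' \ni y$ and a number $\eta>0$ such that all $p\in U$ are regular and $N_p(p',p') \ge \eta$ for $p \in U$, $p' \in U'$. Lemma \ref{lem:atoms}(a) gives
\begin{align}\label{eq:gap}
q_z(\delta_p+\delta_{p'}) \ge \eta \qquad \text{for all } z \notin\{p,p'\}.
\end{align}
Taking $z \in U'$ and using \eqref{eq:cos}, we see that $d_p$ is $(1-\eta/4)$-Lipschitz on $U'$ for all $p \in U$, once $U'$ is small enough. Hence atomless distributions near $x$ are smooth jump measures at the points of $U'$, and these points are regular too.

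By \eqref{eq:two} and \eqref{eq:gap}, $d_p+d_{p'}-d(p,p') \ge (\eta/4)\min(d_p,d_{p'})$. Suppose that $P \in \mathcal S$ is positive, close to $\delta_p+\delta_{p'}$ in total variation, and satisfies $g_P(p) = g_P(p')$. Then both points are medians, and Lemma \ref{lem:atoms}(b) gives $N_p(P) = N_{p'}(P)$. Regard $d_p$ as the linear functional $P \mapsto g_P(p)$ on $\mathcal S$. The measures just considered form a convex set that spans the hyperplane $\{d_p = d_{p'}\}$. Hence
\begin{align}\label{eq:tie}
N_p = N_{p'} \quad \text{on } \{d_p=d_{p'}\}.
\end{align}

\textit{Step 2: solving \eqref{eq:tie}.} Let $W$ be the set of points of $U \cup U'$ that are not cusps. It is dense in $U \cup U'$. The functions $d_p$, $p \in W$, are linearly independent. Otherwise some $d_p$ would be smooth at $p$, all vectors $u_p(z)$, $z\neq p$, would equal $\nabla_p d_p$, and $p$ would be a cusp.

The relation \eqref{eq:tie} holds for any two points $p_1,p_2 \in W$. Indeed, if they lie in the same ball, then $N_{p_1}-N_{p_2}$ vanishes on $\{d_{p_1}=d_{p_2}=d_{p'}\}$ for every $p'\in W$ in the other ball. These are distinct hyperplanes of $\{d_{p_1}=d_{p_2}\}$, and a nonzero quadratic form vanishes on at most two hyperplanes.

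Indexing points of $W$ by integers, we can thus write $N_i-N_j = (d_i-d_j)\ell_{ij}$, with linear functionals $\ell_{ij}=\ell_{ji}$. For three points,
\begin{align*}
(d_1-d_2)(\ell_{12}-\ell_{13}) = (d_2-d_3)(\ell_{13}-\ell_{23}).
\end{align*}
By unique factorization, $\ell_{12}-\ell_{13} = k_{123}(d_2-d_3)$, where the number $k_{123}$ is symmetric in its indices. For four points,
\begin{align*}
k_{123}(d_2-d_3)+k_{134}(d_3-d_4) = k_{124}(d_2-d_4).
\end{align*}
So all these numbers equal one constant $k$, and $\ell := \ell_{ij}-k(d_i+d_j)$ does not depend on $i,j$. Hence there is a quadratic form $M$ such that
\begin{align}\label{eq:form}
N_p = M+\ell\, d_p+k\,d_p^2, \qquad p \in W.
\end{align}
Any three of the forms $N_p$ determine $M$, $\ell$ and $k$.

From $N_p(p,\cdot)=0$ we get $M(p,w) = -\ell(p)d(p,w)/2$ for $p \in W$ and $w \in \X$. By the symmetry of $M$, $\ell$ has a constant value $\ell_0$ on $W$. For distinct $p,z,w \in W$,
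\begin{align*}
0 \le N_p(z,z) &= \ell_0\, d(p,z)+k\,d^2(p,z),\\
q_p(\delta_z-\delta_w) \ge N_p(\delta_z-\delta_w) &= \ell_0\, d(z,w)+k\{d(p,z)-d(p,w)\}^2.
\end{align*}
Letting $z \to p$ in the first line gives $\ell_0 \ge 0$. Letting $w \to z$ in the second and using \eqref{eq:two} gives $\ell_0 \le 0$. So $\ell(z) = 0$ and $M(z,\cdot)=0$ for $z \in W$. Since $N_p(p',p') \ge \eta$, we have $k>0$.

\textit{Step 3: the embedding.} Let $z \notin U$. Suppose that $N_p(z,z)=0$ for all $p \in U\cap W$. By \eqref{eq:form} and $k>0$, the function $d_z$ then takes at most two values on $U$. It is thus locally constant there, and $N_p(z,z)=1$, a contradiction. So $\|d_z\|_p<1$ for some $p \in U$. Steps 1 and 2 apply to the pair $(p,z)$ and produce the same $M$, $\ell$ and $k$.

Hence $\ell(z)=0$ and $M(z,\cdot)=0$ for a dense set of $z \in \X$. By continuity, $N_p = kd_p^2$ for $p \in W$. That is,
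\begin{align}\label{eq:gram}
c_p(z,w) = \langle\nabla_p d_z,\nabla_p d_w\rangle+k\,d(p,z)d(p,w), \qquad z,w \ne p.
\end{align}
Define $\iota:\X \to T_p\oplus\R$ by $\iota(p)=0$ and $\iota(z) = (d(p,z)\nabla_p d_z,\ \sqrt k\,d^2(p,z))$. By \eqref{eq:gram}, $\iota$ is an isometry. The last coordinate of $\iota(z)$ equals $\sqrt k\,|\iota(z)|^2$, so the image lies on a sphere of radius $1/(2\sqrt k)$. It is closed because $\X$ is complete.

\textit{Step 4: convexity.} On this sphere, the gradient of $d_z$ at $x$ has length $\{1-kd^2(x,z)\}^{1/2}<1$. Hence all points of $\X$ are regular, and Step 1 applies to every pair. For $x \in \X$ and $p \in W\setminus\{x\}$, \eqref{eq:tie} gives $N_x = kd_x^2$ on $\{d_x=d_p\}$. Adding a multiple of $\delta_x$ to a measure changes neither side, and $\delta_x$ is not in this hyperplane. So \eqref{eq:gram} and the embedding are valid for every base point $x \in \X$.

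If $\dim T_x=1$ for some $x$, then $\X$ lies on a circle. Otherwise, apply Lemma \ref{lem:smooth}(d) to $g_\nu$, with $\nu$ shrinking to a point $y$. This gives
\begin{align*}
\liminf_{z \to x}\partial_x d_y(z) = -\{1-kd^2(x,y)\}^{1/2} \qquad \text{for all } x \ne y.
\end{align*}
Let $\rho$ be the arc length distance of the sphere, so that $d = \sin(\sqrt k\rho)/\sqrt k$. In the metric space $(\X,\rho)$, the difference quotients of $\rho(\cdot,y)$ then have lower limit $-1$ at every point other than $y$ and its antipode. By Lemma \ref{lem:descent} with $F=\rho(\cdot,y)$, any two points that are not antipodal have approximate midpoints in $(\X,\rho)$. These converge to the midpoint of the shorter arc. Since $\X$ is closed, it is convex.
\end{proof}

\subsection{Lines}

Call $x$ a \textit{splitting point} if $\X\setminus\{x\}$ is the disjoint union of nonempty sets $\X_+$ and $\X_-$ such that $d(a,b) = d(a,x)+d(x,b)$ for all $a \in \X_+$ and $b \in \X_-$.

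\begin{lemma}\label{lem:split}
If $\X$ has a splitting point, then it is isometric to a closed subset of $\R$.
\end{lemma}

\begin{proof}
Both parts are open. Fix $a \in \X_+$ and $b,b' \in \X_-$. Spread $\delta_a$ to obtain $\nu$, and let $m \approx a$ be a local near-minimizer of $g_\nu+d_x$. For $t\in[0,1]$, the point $x$ is a median of $P_t = \nu+(1-t)\delta_b+t\delta_{b'}$. On $\X_+\cup\{x\}$, the function $g_{P_t}$ differs from $g_\nu+d_x$ by a constant. So $m$ is a near-minimizer of $g_{P_t}$, by Lemma \ref{lem:ekeland}(a).

By \eqref{eq:key}, $q_m(P_t) \approx q_x(P_t)$ for all $t$. Comparing the coefficients of $t^2$ gives $q_a(\delta_b-\delta_{b'}) = q_x(\delta_b-\delta_{b'})$. In \eqref{eq:two}, these have the same numerator and different denominators. Hence $d(b,b') = |d(x,b)-d(x,b')|$. The same holds on $\X_+$, so the map equal to $\pm d_x$ on $\X_\pm\cup\{x\}$ is an isometry.
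\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:line}]
By assumption, $\X$ is not a length space, and $\|d_z\|_x=1$ for all regular $x$ and all $z \ne x$. In view of Lemma \ref{lem:split}, we suppose that there is no splitting point and derive a contradiction.

\textit{Step 1: every point with a jump measure is regular.} Suppose that $x$ has a jump measure $R_0$ but is not regular. By Lemmas \ref{lem:cusp} and \ref{lem:jump}, $x$ is a cusp, and each jump measure $R$ has a limit $s(R) = \lim_{z\to x}\partial_x g_R(z) \ge \alpha_x(R)$. For any reference measure $R$, the sum $R_0+\eps R$ is a jump measure when $\eps$ is small. So $s(R)$ exists for all reference measures, is additive, and satisfies $|s(R)| \le |R|$. Whether or not $R$ is a jump measure,
\begin{align*}
\alpha_x(R) \le |s(R)|.
\end{align*}
In particular, $|s(\nu)| \to 1$ when atomless distributions $\nu$ shrink to a point $a \neq x$. Let $\X_+$ be the set of $a$ for which some such sequence has $s(\nu)\to1$, and let $\X_-$ be the rest of $\X\setminus\{x\}$.

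By \eqref{eq:cos}, all points near the cusp $x$ lie in $\X_-$. If $\X_+$ were empty, cutting $R_0$ into countably many small pieces would give $s(R_0) \le 0$, which is false. For $a \in \X_+$ and $b \in \X_-$, apply the display to sums of suitable distributions shrinking to $a$ and to $b$. It shows that $x$ minimizes $d_a+d_b$. So $x$ is a splitting point, contrary to our assumption.

\textit{Step 2.} Say that $z \neq p$ \textit{blocks} $p$ if $\liminf_{w \to z}\partial_z d_p(w)>-1$. We show that if $z$ blocks a regular point $p$, then $z$ is a cusp and $\partial_z d_p(w) \to 1$ as $w \to z$. It suffices to prove that $d_p$ is rigid at $z$ with value $-1$. For then Lemma \ref{lem:smooth}(b) excludes $\|d_p\|_z<1$, and Lemma \ref{lem:cusp} applies.

Let $\nu$ be a unit cluster at $z$, and let $m \approx z$ satisfy $\nu\{m\}\approx0$. Take $0<r\approx0$ negligible compared with the distances from $m$ to the other atoms of $\nu$. As $\|d_z\|_p=1$, there are $p',w$ within $o(r)$ of $p$ with $\partial_{p'}d_z(w) \approx 1$. By Lemma \ref{lem:regular}, $\nabla_{p'}g_\nu = u_{p'}(w)$. As in Lemma \ref{lem:atoms}, $p'$ is a near-minimizer of $g_P$ for $P = \delta_w+\nu$, and $q_{p'}(P) \approx 0$.

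For $m'$ within $o(r)$ of $m$ we have $q_{m'}(P) \approx 1+J_m(\nu)$, where $J$ refers to the field $d_p$. So \eqref{eq:key} gives $J_m(\nu) \gtrapprox -1$. If $m$ is a local median, Lemma \ref{lem:ekeland} lets us choose $m'$ to be a near-minimizer of $g_P$, and then $J_m(\nu) \approx -1$.

\textit{Step 3.} Let $U$ be a nonempty open set of regular points, and let $A$ be a set whose distance from $U$ exceeds the diameter of $U$. We show that if each $p\in U$ is blocked by a point of $A$, then $A$ contains a regular cusp.

There are only countably many cusps. By Step 2, there is thus a cusp $z \in A$ for which the Borel set $\{p \in U : \lim_{w\to z}\partial_z d_p(w) = 1\}$ is uncountable. An atomless distribution on this set is a jump measure at $z$, by dominated convergence. By Step 1, $z$ is regular.

\textit{Step 4: two cusps.} As $\X$ is not a length space, there are $a_0,y_0,L,\eta$ as in Lemma \ref{lem:descent}. Apply that lemma to $F = g_\nu+\delta$, where $\nu$ is an atomless distribution on $B(y_0,\delta)$. For small $\delta$, it gives a point of $B(a_0,L/2)$ at which $\nu$ is a jump measure. This point is regular. The points $p$ of a small ball $U$ about it are regular and satisfy $d(a_0,p)+d(p,y_0) \le L+\eta/2$. Apply the lemma again, with the roles of $a_0$ and $y_0$ exchanged, to $F = d_p+d(a_0,p)$. It shows that each $p \in U$ is blocked by a point of $B(y_0,L/2)$. By Step 3, there is a regular cusp $x$.

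At a cusp, all $u_x(z)$, $z \neq x$, equal one unit vector $e$. So $\nabla_x d_z = s(z)e$, where $s:\X\setminus\{x\} \to \{-1,1\}$ is continuous. By \eqref{eq:cos}, $s=-1$ near $x$. The set $\X_+ = \{s=1\}$ is nonempty, since otherwise $\|g_R\|_x = |R| \ge \alpha_x(R)$ for all reference measures. It is open, closed, and at positive distance from $x$. Ekeland's principle on $\X_+$ shows that each $p$ near $x$ is blocked by a point of $\X_+$. By Step 3, there is a regular cusp $y \in \X_+$. As at $x$, the map $z \mapsto \nabla_y d_z$ is locally constant.

\textit{Step 5: $\X$ is linear near $x$.} Let $p,p'$ be distinct regular points and $z \notin\{p,p'\}$. The point $p$ is a median of $(1+\eps)\delta_p+\delta_{p'}+\eps\delta_z$. The forms $N_p$ and $N_{p'}$ vanish on Dirac measures, so Lemma \ref{lem:atoms}(b) gives $2\eps N_p(p',z) \le 2\eps N_{p'}(p,z)+O(\eps^2)$. By symmetry,
\begin{align}\label{eq:pair}
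N_p(p',z) = N_{p'}(p,z).
\end{align}
For the pair $(x,y)$ and $z$ near $x$, this reads $c_x(y,z)+1 = c_y(x,z)-1$. So $x$ lies between $z$ and $y$.

For $z,w$ near $x$ and small $t,t'>0$, both $x$ and $y$ are therefore medians of
\begin{align*}
P = (1-t-t')\delta_x+t\delta_z+t'\delta_w+\delta_y.
\end{align*}
Also $|v_x(P)| = P\{x\}$ and $|v_y(P)| = P\{y\}$. By Lemma \ref{lem:atoms}(b), $N_x(P) = N_y(P)$. Differentiating twice in the direction $\delta_z-\delta_w$ gives $q_x(\delta_z-\delta_w) = q_y(\delta_z-\delta_w)$. By \eqref{eq:two}, $d(z,w) = |d(x,z)-d(x,w)|$. So $d_x$ embeds a neighborhood of $x$ isometrically in $\R$.

\textit{Step 6: $x$ is a splitting point.} Fix $a,b$ with $s(a)=1$ and $s(b)=-1$, and let $z \in \{a,b\}$. For $w\neq x$ close to $x$, Step 5 shows that $d_w+d_x$ is constant near $x$. Hence $\|d_z-s(z)d_x\|_x=0$. For $p\neq x$ close to $x$, the space $T_p$ is one-dimensional, the gradients of $d_z$ and $d_x$ are unit vectors, and $\|d_z-s(z)d_x\|_p<2$. So $\nabla_p d_z = s(z)\nabla_p d_x$. Now \eqref{eq:pair} reads $c_x(p,z)+s(z) = c_p(x,z)-s(z)$, which forces
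\begin{align*}
d(p,z) = d(x,z)+s(z)d(x,p).
\end{align*}

Thus $d_a+d_b$ is constant on some ball $B(x,r)$. For $0<d(x,p)<r/2$ and $0\le\eps \le 1/2$, both $x$ and $p$ are medians of $P = \delta_x+\delta_p+\eps(\delta_a+\delta_b)$, and $|v_x(P)| = |v_p(P)| = 1$. Lemma \ref{lem:atoms}(b) gives $N_x(P)=N_p(P)$. Comparing the coefficients of $\eps^2$, we get $q_x(\delta_a+\delta_b) = q_p(\delta_a+\delta_b)$.

In \eqref{eq:two}, the numerator of the right side does not depend on $p$. Its denominator is $\{d(x,a)+d(x,p)\}\{d(x,b)-d(x,p)\}$, which does. So the numerator vanishes, and $d(a,b) = d(a,x)+d(x,b)$. Hence $x$ is a splitting point, which is the desired contradiction.
\end{proof}

\end{document}
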